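# A Sharp Dimension Threshold for Inference on the Individualized Minimal Clinically Important Difference, With and Without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ inference for the individualized minimal clinically important difference (iMCID) is available when the covariate dimension is fixed and the outcome distributions of responders and non-responders are mirror images. We determine how many covariates can be adjusted for when this symmetry holds only approximately, or not at all. We assume a linear iMCID, $p$ well-conditioned sub-Gaussian covariates, and weighted outcome densities of Hölder smoothness $s>1$ that cross with a positive slope. The part of their difference that violates the symmetry has smoothness $\gamma\ge s$; taking $\gamma=s$ imposes no symmetry. We prove that a coefficient of the iMCID can be estimated at the fixed-dimension minimax rate $n^{-\gamma/(2\gamma+1)}$ if and only if

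$$p=O(n^{\nu}),\qquad \nu=1-\frac{3\gamma-s+1}{\gamma(2\gamma+1)}.$$

The rate is attained in polynomial time by a multilevel estimator that knows the constants of the model. The same estimator yields valid Wald intervals when $p=o(n^\nu)$. Without symmetry the threshold is $n^{1-1/s}$, and for all $2\le p\le n$ the minimax rate is $n^{-s/(2s+1)}+(p/n)^{s^2/(2s+1)}$, up to a power of $\log n$ in the second term. The lower bounds hold in a randomized trial with a known covariate distribution.

## 1 Introduction

The minimal clinically important difference (MCID) is the smallest change in an outcome score that patients regard as beneficial (Jaeschke et al., 1989). The anchor-based approach estimates it as the cutoff that best separates patients who report an improvement from those who do not (Hedayat et al., 2015). The cutoff varies among patients, so it is often modelled as a linear function $\beta^{\rm T}Z$ of the clinical profile $Z$.

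The clinical questions then concern single contrasts of $\beta$. One example is whether treatment changes the MCID after adjustment for the other covariates. To answer such a question, one must know how accurately a contrast can be learned and how many covariates the sample can support.

### 1.1 What Is Known about Inference for the iMCID

Zhou, Bisson and Zhao (2021) considered outcome distributions that are shifts of one symmetric unimodal density. In this setting a smoothed loss is exactly Fisher consistent at a fixed bandwidth, and they derived root-$n$ inference in fixed dimension. Liu et al. (2026) obtained root-$n$ inference for the related maximum score problem (Manski, 1985) under single-index and design conditions.

Without such structure the bandwidth must shrink. Under smoothness $s$, the optimal rate in fixed dimension is $n^{-s/(2s+1)}$ (Horowitz, 1992, 1993). Feng, Ning and Zhao (2022) found the near-minimax rate for estimating a whole sparse vector $\beta$. Mukherjee et al. (2019) studied the unsmoothed estimator in growing dimension, and asked whether smoothing permits inference on its components.

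Two later papers give positive answers. Feng, Duan, Ning and Zhao (2021) constructed a bias-corrected decorrelated score test for sparse models, and Chen et al. (2022) analysed smoothed maximum score estimators with diverging dimension. Both give sufficient conditions for particular procedures. We know of no earlier work that determines the largest admissible dimension, or how it depends on symmetry.

### 1.2 Our Contribution

First, we introduce a scale of models that connects the symmetric and nonparametric settings. One index, $s$, is the smoothness of the outcome densities. A second index, $\gamma\ge s$, is the smoothness of their departure from symmetry. Exact symmetry satisfies this second condition for every $\gamma$.

Second, under conditions (C1)–(C4) below, we construct an estimator that attains the fixed-dimension rate when $p=O(n^\nu)$. With undersmoothing it is asymptotically normal when $p=o(n^\nu)$. It needs neither sparsity nor a good starting value.

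Third, we prove that no procedure attains this rate when $p/n^\nu\to\infty$. There is no logarithmic gap between the necessary and the sufficient condition. For $\gamma=s$ we also determine the rate beyond the threshold, up to logarithms.

The closest general theory concerns a known $s$-smooth functional of a regular $p$-dimensional parameter. There the rate is $n^{-1/2}+(p/n)^{s/2}$, so the threshold $n^{1-1/s}$ also appears (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023; see also Chang and Kuchibhotla, 2026). In our problem the estimating equation is itself an unknown nonparametric object. The sample Hessian at the required bandwidth can be dominated by noise, so information has to be combined across bandwidths.

We borrow several ideas.

- Taylor expansions are evaluated at independent estimates, as in Koltchinskii and Li (2023) and, in spirit, Robins et al. (2017).
- Our recursion is a multilevel Picard scheme (Giles, 2008; E et al., 2019).
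- Our initial estimator uses kernel stochastic approximation (Polyak and Tsybakov, 1990). A related landscape argument appears in Diakonikolas et al. (2020).
- One lower bound uses Gaussian interpolation (Plackett, 1954). The other hides an oscillation in an unknown direction, as in Bruna et al. (2021).

Section 2 presents the model, the algorithm and the theory. Section 3 interprets the results for a randomized trial, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Method

### 2.1 Problem Formulation

We observe $n$ independent copies of $(X,Y,Z)$. Here $X\in\mathbb R$ is the outcome change, $Y\in\{-1,1\}$ is the anchor response, and $Z\in\mathbb R^p$ is the profile. Let $\pi=\mathrm{pr}(Y=1)$, which is unknown, and put $w(1)=1/\pi$ and $w(-1)=1/(1-\pi)$. The linear iMCID minimizes

$$\mathcal L(b)=E\big[w(Y)\,1\{Y(X-b^{\rm T}Z)<0\}\big].$$

Let $f_y(x\mid z)$ be the joint density of $(X,Y)$ at $(x,y)$ given $Z=z$, and define

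$$D(x,z)=w(1)f_1(x\mid z)-w(-1)f_{-1}(x\mid z).$$

Write $\|g\|_{(s)}$ for the Hölder norm. With $k=\lceil s\rceil-1$, it is the maximum of $\|g\|_\infty,\dots,\|g^{(k)}\|_\infty$ and the $(s-k)$-Hölder constant of $g^{(k)}$. Vectors carry the Euclidean norm, and multilinear maps carry the operator norm.

Fix $1<s\le\gamma<\infty$ and $C_0\geq2$. Let $\mathcal P$ be the class of laws for which some $\beta$ satisfies the following conditions, for all $y$ and $z$.

- **(C1)** $C_0^{-1}\le\pi\le1-C_0^{-1}$ and $\|\beta\|\le C_0$. For every unit vector $v$ and every $m\ge1$, $E(v^{\rm T}Z)^2\ge C_0^{-1}$ and $(E|v^{\rm T}Z|^m)^{1/m}\le C_0\sqrt m$.
- **(C2)** $\|f_y(\cdot\mid z)\|_{(s)}\le C_0$.
- **(C3)** $\zeta\,D(\beta^{\rm T}z+\zeta,z)\ge C_0^{-1}\zeta^2\exp(-C_0\zeta^2)$ for all real $\zeta$.
- **(C4)** The even part $D^{\rm ev}(\zeta,z)=\{D(\beta^{\rm T}z+\zeta,z)+D(\beta^{\rm T}z-\zeta,z)\}/2$ satisfies $\|D^{\rm ev}(\cdot,z)\|_{(\gamma)}\le2C_0^2$.

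Condition (C3) says that the weighted densities cross once, at $\beta^{\rm T}z$, with a positive slope. No smoothness in $z$ is assumed. If $\gamma=s$, then (C4) follows from (C1) and (C2). In the symmetric shift model of Zhou et al. (2021), with $Y$ independent of $Z$, we have $D^{\rm ev}=0$.

Fix a smooth even kernel $K$, supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le\lceil\gamma\rceil$. Put $K_h(t)=K(t/h)/h$. The gradient of the smoothed risk is

$$S_h(b)=E\{w(Y)YK_h(X-b^{\rm T}Z)Z\}.$$

**Lemma 1.** *Under (C1)–(C4), $\beta$ is the unique minimizer of $\mathcal L$, and $\|S_h(\beta)\|\le Ch^\gamma$ for $0<h\le1$. If $D^{\rm ev}=0$, then $S_h(\beta)=0$ for every $h$.*

Thus $\gamma$ measures how close the smoothed loss is to exact Fisher consistency.

Our target is $u^{\rm T}\beta$ for a given unit vector $u$. For $0<\alpha<1/2$, define

$$\mathcal R_\alpha(n,p)=\inf\Big\{t:\ \text{some estimator }T\text{ has }\sup_{\mathcal P}\mathrm{pr}(|T-u^{\rm T}\beta|>t)\le\alpha\Big\}.$$

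This is the smallest half-length of a fixed-length confidence interval with uniform coverage $1-\alpha$. It does not depend on $u$, because $\mathcal P$ is invariant under rotations of $Z$.

### 2.2 Algorithm

Put

$$h_*=(p/n)^{1/(2\gamma+1)},\qquad r=h_*^\gamma,\qquad h_\ell=2^{-\ell}h_*.$$

Choose an integer $L\ge0$ such that the final bandwidth $h=h_L$ satisfies

$$\varrho:=\frac{p}{n\,h^{3-(s-1)/\gamma}}\le1.\tag{1}$$

Let $L_0\le L$ be the smallest nonnegative integer with $h_{L_0}^\gamma\le h^{\gamma-s+1}$. Set $J=\lceil2\gamma+1\rceil$ and $m_0=\lceil\gamma^2/(s-1)\rceil$.

Define $F_0=0$ and $F_{m+1}=1+(J-1)F_m$. Split the sample into $3+F_{m_0}$ folds of equal size $N$, discarding any remainder. The number of folds depends only on $(s,\gamma)$. Below, $\widehat S_h$ is the sample version of $S_h$ on the fold in use, with weights $\widehat w$, and $\widehat S_h^{(j)}$ is its $j$th derivative.

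**Algorithm 1.**

1. On fold 1, estimate $\pi$ by the sample proportion, truncated to the range in (C1). This gives $\widehat w$.

2. On fold 2, start from $b_1=0$. Let $b_{t+1}$ be the projection onto $\{\|b\|\le C_0\}$ of
$$b_t-\frac{2}{\mu(t+1)}\,\widehat w(Y_t)Y_tK_{h_*}(X_t-b_t^{\rm T}Z_t)Z_t,$$
where $\mu=\mu(C_0)$ is the constant in (A.4). Put $\widetilde\beta=b_{N+1}$.

3. On fold 3, compute $\widehat M=\widehat S^{(1)}_{h_*}(\widetilde\beta)$. Put $\Omega=\widehat M^{-1}$, or $\Omega=0$ if $\widehat M$ is singular.

4. Set $V_i^{(0)}=0$ for $0\le i\le L$. To compute the array $(V_i^{(m+1)})_{i\le L}$, first compute $J-1$ copies $V^{(m,1)},\dots,V^{(m,J-1)}$ of the depth-$m$ array on disjoint unused folds. On one further fold, form $\widehat\Phi_{-1}=0$ and
$$\widehat\Phi_\ell(v_1,\dots,v_{J-1})=v_1-\Omega\sum_{j=0}^{J-1}\frac1{j!}\widehat S^{(j)}_{h_\ell}(\widetilde\beta)[v_1,\dots,v_j].$$
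Then put
$$V_i^{(m+1)}=\sum_{\ell=0}^i(\widehat\Phi_\ell-\widehat\Phi_{\ell-1})\big(V^{(m,1)}_{i_\ell},\dots,V^{(m,J-1)}_{i_\ell}\big),\qquad i_\ell=i-(\ell-L_0)_+.\tag{2}$$

5. Return $\widehat\beta=\widetilde\beta+V_L^{(m_0)}$.

The choice of $i_\ell$ is the essential step. A correction at a small bandwidth is noisy, but its mean depends only weakly on where it is evaluated. We therefore evaluate it at a coarser and less variable estimate. No tensor needs to be stored, and the cost is $O(np^2+np\log^2n)$ operations.

**Lemma 2.** *There are constants $c,C>0$, depending only on $(s,\gamma,C_0)$, such that $\sup_{\mathcal P}E\|\widetilde\beta-\beta\|^2\le Cr^2$ whenever $p\le cn$.*

### 2.3 Theory

In this section, $c$ and $C$ are positive constants that depend only on $(s,\gamma,C_0,\alpha)$. The exponent $\nu$ is as defined in the abstract.

**Theorem 1.** *If $p\le cn$ and (1) holds, then*

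$$\sup_{\mathcal P}\mathrm{pr}\big[|u^{\rm T}(\widehat\beta-\beta)|>C\{(nh)^{-1/2}+h^\gamma\}\big]\le\alpha.$$

*Consequently, for all $1\le p\le n$,*

$$\mathcal R_\alpha(n,p)\le C\big\{n^{-\gamma/(2\gamma+1)}+(p/n)^{\gamma^2/(3\gamma-s+1)}\big\}.$$

The second term is at most the first exactly when $p\le n^\nu$.

For interval estimation, use the fold that defines the outermost maps $\widehat\Phi_\ell$, and put

$$\xi_t=\widehat w(Y_t)Y_tK_h(X_t-\widetilde\beta^{\rm T}Z_t)\,u^{\rm T}\Omega Z_t,\qquad \widehat{\rm se}^{\,2}=N^{-2}\sum_t\xi_t^2.$$

**Theorem 2.** *Suppose $\varrho\to0$ and $nh^{2\gamma+1}\to0$. Such a bandwidth exists whenever $p=o(n^\nu)$. Along any sequence of laws in $\mathcal P$ and unit vectors $u$,*

$$u^{\rm T}(\widehat\beta-\beta)/\widehat{\rm se}\to N(0,1)\quad\text{in distribution},$$

*and $\widehat{\rm se}$ has exact order $(nh)^{-1/2}$ in probability.*

In the remaining results, $C_0$ is assumed to exceed a constant that depends only on $(s,\gamma)$.

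**Theorem 3.** *(a) For all $n$ and all $p\ge2$, $\mathcal R_\alpha(n,p)\ge c\,n^{-\gamma/(2\gamma+1)}$.*

*(b) For every $M>0$ there are $C_M$ and $n_M$ such that, if $n\ge n_M$ and $p\ge C_Mn^\nu$, then*

$$\mathcal R_\alpha(n,p)\ge Mn^{-\gamma/(2\gamma+1)}.$$

Theorems 1 and 3 together give our main conclusion.

**Corollary 1.** *For any sequence $2\le p_n\le n$, we have $\mathcal R_\alpha(n,p_n)\asymp n^{-\gamma/(2\gamma+1)}$ if and only if $p_n=O(n^\nu)$.*

Without symmetry, Theorem 1 is also nearly sharp beyond the threshold.

**Theorem 4.** *Let $\gamma=s$, so that $\nu=1-1/s$. For all sufficiently large $n$ and all $2\le p\le n$,*

$$c\Big\{n^{-\frac{s}{2s+1}}+\frac{(p/n)^{\frac{s^2}{2s+1}}}{(\log n)^s}\Big\}\le\mathcal R_\alpha(n,p)\le C\Big\{n^{-\frac{s}{2s+1}}+(p/n)^{\frac{s^2}{2s+1}}\Big\}.$$

The second term is $r^s$. The threshold of a typical patient can be located only to within about $r$, and an oscillation of $D$ at a slightly finer scale is invisible. Such an oscillation can nevertheless move the crossing point by nearly $r^s$.

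## 3 Implications for a Randomized Trial

All our lower bounds use $Z=(1,A,G^{\rm T})^{\rm T}$. Here $A=\pm1$ is a fair treatment assignment, $G$ is an independent standard normal vector, and the target is the coefficient of $A$. Therefore neither randomization nor knowledge of the covariate distribution removes the dimension restriction.

The table gives some cases of Corollary 1.

| Smoothness $s$ | Symmetry index $\gamma$ | Optimal rate | Largest order of $p$ |
|---|---|---|---|
| 2 | 2 (no symmetry) | $n^{-2/5}$ | $n^{1/2}$ |
| 2 | 4 | $n^{-4/9}$ | $n^{25/36}$ |
| 4 | 4 (no symmetry) | $n^{-4/9}$ | $n^{3/4}$ |
| 2 | 10 | $n^{-10/21}$ | $n^{181/210}$ |

The second and third rows show that approximate symmetry gives the same rate as additional smoothness, but supports fewer covariates. As $\gamma\to\infty$, the rate exponent tends to $1/2$ and $\nu$ tends to one.

For the iMCID of a patient with a given profile $z_0$, the results apply with $u=z_0/\|z_0\|$, and all errors are multiplied by $\|z_0\|$.

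## 4 Discussion

We have found the exact order of the number of covariates that can be adjusted for without slowing the estimation of a contrast of the linear iMCID. It is determined jointly by the smoothness of the outcome densities and by their degree of symmetry.

Several questions remain open. For $\gamma>s$ we determine the threshold, but not the minimax rate beyond it. For $\gamma=s$ a logarithmic gap remains beyond the threshold. Algorithm 1 needs $(s,\gamma,C_0)$, and its number of folds, although constant, is large. It establishes what is attainable, and we make no claim about its performance at the sample sizes of typical trials. Sparse models and misspecified linear thresholds are outside our results.

## Appendix

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, $p$, $h$ or the law.

### Proof of Lemma 1

For $b\ne\beta$, conditions (C1) and (C3) give

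$$\mathcal L(b)-\mathcal L(\beta)=E\int_{\beta^{\rm T}Z}^{b^{\rm T}Z}D(x,Z)\,dx>0.$$

Let $D_h=K_h*D$, where the convolution is in $x$. Then $S_h(b)=E\{D_h(b^{\rm T}Z,Z)Z\}$. Since $K$ is even,

$$D_h(\beta^{\rm T}z,z)=\int K(t)D^{\rm ev}(ht,z)\,dt.$$

We have $D^{\rm ev}(0,z)=0$, so Taylor's theorem and (C4) bound this integral by $Ch^\gamma$. The integral vanishes if $D^{\rm ev}=0$. Finally, (C1) gives $\|E(\psi Z)\|\lesssim(E\psi^2)^{1/2}$ for any random variable $\psi$. ∎

We record three facts for later use. First, for $0\le j\le J$, uniformly in $(x,z)$,

$$|D_h^{(j)}|\lesssim1+h^{s-j},\qquad|D_h^{(j)}-D_{2h}^{(j)}|\lesssim h^{s-j},\qquad|D_h'-D'|\lesssim h^{s-1}.\tag{A.1}$$

For the first bound with $j<s$, put the derivatives on $D$. In the other cases, subtract the Taylor polynomial of $D$ or $D'$ and use the vanishing moments of the relevant kernel.

Second, let $\widetilde D$ be $D$ with $\widehat w$ in place of $w$, and let $\eta=|\widehat\pi-\pi|$. Then $E\eta^2\lesssim1/n\le r^2$ and $\|\widetilde D-D\|_{(s)}\lesssim\eta$. Hence (A.1) also holds for $\widetilde D$, and

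$$|\widetilde D_h(\beta^{\rm T}z+\zeta,z)-D(\beta^{\rm T}z+\zeta,z)|\lesssim h^{s-1}|\zeta|+h^\gamma+\eta.\tag{A.2}$$

We write $\widetilde S_h(b)=E\{\widetilde D_h(b^{\rm T}Z,Z)Z\}$, with $\widehat w$ held fixed.

Third, the density of $X$ given $Z$ is bounded. Thus, for $m\ge1$,

$$E\{|K_h^{(j)}(X-b^{\rm T}Z)|^m\mid Z\}\le C^mh^{1-m(j+1)}.\tag{A.3}$$

### Proof of Lemma 2

Let $\|b\|\le C_0$, $b\neq\beta$, and $U=(b-\beta)^{\rm T}Z$. Apply (C3), and then Jensen's inequality under the measure with density $U^2/EU^2$. This gives

$$E\{D(b^{\rm T}Z,Z)U\}\ge C_0^{-1}EU^2\exp(-C_0EU^4/EU^2)\ge\mu\|b-\beta\|^2,\tag{A.4}$$

where $\mu>0$ depends only on $C_0$. By (A.2), if $p/n$ is small enough,

$$\widetilde S_{h_*}(b)^{\rm T}(b-\beta)\ge\tfrac\mu2\|b-\beta\|^2-C(r^2+\eta^2).$$

By (A.3), each stochastic gradient has expected squared norm at most $Cp/h_*$. Put $e_t=E\|b_t-\beta\|^2$. Projection does not increase the distance to $\beta$, so

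$$e_{t+1}\le\Big(1-\frac2{t+1}\Big)e_t+\frac{Cr^2}{t+1}+\frac{Cp}{h_*(t+1)^2}.$$

Multiply by $t(t+1)$ and sum over $t$. We obtain $e_{N+1}\lesssim r^2+p/(Nh_*)\lesssim r^2$. ∎

### Proof of Theorem 1

For a random vector $V\in\mathbb R^p$, define

$$\|V\|_*^2=\|EV\|^2+p\,\|\mathrm{cov}(V)\|.$$

The function $\|\cdot\|_*$ satisfies the triangle inequality. Moreover, $E\|V\|^2\le\|V\|_*^2$ and $\mathrm{var}(u^{\rm T}V)\le\|V\|_*^2/p$.

**Lemma 3.** *Let $B$ be a random $j$-linear map into $\mathbb R^p$, and let $B,V_1,\dots,V_j$ be independent. Suppose that $\|EB\|\le b$ and that $p\,\mathrm{var}(v_0^{\rm T}B[v_1,\dots,v_j])\le b^2$ for all unit vectors $v_0,\dots,v_j$. Then*

$$\|B[V_1,\dots,V_j]\|_*\le\sqrt{j+2}\;b\prod_l\|V_l\|_*.$$

*Proof.* Put $Q=b^2\prod_l\|V_l\|_*^2$. The squared norm of the mean is at most $Q$. In any unit direction $v_0$, the expected conditional variance given $V_1,\dots,V_j$ is at most $Q/p$.

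The conditional mean $v_0^{\rm T}(EB)[V_1,\dots,V_j]$ is linear in each $V_l$. By the Efron–Stein inequality, its variance is at most

$$\sum_lb^2\|\mathrm{cov}(V_l)\|\prod_{l'\ne l}E\|V_{l'}\|^2\le jQ/p.$$

Adding the three contributions proves the lemma. ∎

**Step 1: the first three folds.** Put $\delta=\beta-\widetilde\beta$ and $\overline M=\widetilde S^{(1)}_{h_*}(\widetilde\beta)$. Condition on the first two folds, and fix a unit vector $v$. By (A.3) and (C1), each summand of $v^{\rm T}\widehat Mv$ has $m$th absolute moment at most $C^mm!\,h_*^{1-2m}$. Bernstein's inequality and a $1/4$-net of the sphere give

$$\|\widehat M-\overline M\|\lesssim\{x/(Nh_*^3)\}^{1/2}+x/(Nh_*^2)$$

with probability at least $1-2\cdot9^pe^{-x}$.

Take $x$ to be a large multiple of $p$, and use Lemma 2 and Markov's inequality. For any $\epsilon>0$ there is $C_\epsilon$ such that, with probability at least $1-\epsilon$,

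$$\eta\le C_\epsilon n^{-1/2},\qquad\|\delta\|\le C_\epsilon r,\qquad\|\widehat M-\overline M\|\le C_\epsilon h_*^{\gamma-1}.\tag{A.5}$$

From now on we condition on the first three folds and assume (A.5). Constants may depend on $\epsilon$.

By (C3), $D'(\beta^{\rm T}z,z)\ge C_0^{-1}$. Hence $E\{D'(\beta^{\rm T}Z,Z)ZZ^{\rm T}\}\succeq C_0^{-2}I$. The distance from this matrix to $\overline M$ is at most $C\{h_*^{s-1}+\eta+r^{\min(1,s-1)}\}$. For small $p/n$, the eigenvalues of $\widehat M$ and $\Omega$ are therefore bounded above and away from zero.

**Step 2: bounds on the coefficients.** Put $\kappa=h_*^{s-1}$ and $\sigma_\ell=\{p/(nh_\ell)\}^{1/2}=2^{\ell/2}r$. Let $B_{j,\ell}$ be the $j$-linear part of $\widehat\Phi_\ell-\widehat\Phi_{\ell-1}$. For $j\ge1$ and unit vectors $v_0,\dots,v_j$,

$$\|EB_{j,\ell}\|\lesssim h_\ell^{s-j}+1(\ell=0,\ j\ge2),\qquad p\,\mathrm{var}(v_0^{\rm T}B_{j,\ell}[v_1,\dots,v_j])\lesssim\sigma_\ell^2h_\ell^{-2j}.\tag{A.6}$$

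The first bound follows from (A.1), (C1) and Hölder's inequality, except when $(j,\ell)=(1,0)$. In that case $EB_{1,0}=\Omega(\widehat M-\overline M)$, and (A.5) applies. The second bound follows from (A.3) and (C1).

The definition of $\varrho$ gives

$$r/h\le\varrho^{1/3}h^{(\gamma-s)/(2\gamma+1)}\le1.\tag{A.7}$$

If $L_0\ge1$, then $h_{L_0}\ge h^{1-(s-1)/\gamma}/2$, so $\sigma_{L_0}\lesssim\varrho^{1/2}h$. If $L_0=0$, then $\sigma_{L_0}=r\le\varrho^{1/3}h$. Since $i_\ell\le L_0+L-\ell$, in both cases

$$\sigma_{i_\ell}/h_\ell\le2^{-(L-\ell)/2}\sigma_{L_0}/h\lesssim\varrho^{1/3}\qquad(0\le\ell\le i\le L).\tag{A.8}$$

Finally, the definition of $L_0$ and the inequalities $0<s-1<\gamma$ give

$$\sum_{\ell\le i}h_\ell^{s-1}h_{i_\ell}^\gamma=h_i^\gamma\sum_{\ell\le i}h_\ell^{s-1}2^{\gamma(\ell-L_0)_+}\lesssim h_i^\gamma\big(\kappa+h_{L_0}^\gamma h^{s-1-\gamma}\big)\lesssim h_i^\gamma.\tag{A.9}$$

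**Step 3: bias.** Let $\Phi_\ell(v)=E\widehat\Phi_\ell(v,\dots,v)$ and $\Psi_\ell=\Phi_\ell-\Phi_{\ell-1}$. Expand $\widetilde S_{h_i}(\beta)$ around $\widetilde\beta$. By (A.1) and (A.2),

$$\|\Phi_i(\delta)-\delta\|\lesssim h_i^\gamma+\eta+h_i^s(r/h_i)^J\lesssim h_i^\gamma+\eta.$$

The last step uses (A.7), $h\le h_i$ and $J\ge2\gamma+1$. By (A.6) and $r\le h_\ell$, the polynomial $\Psi_\ell$ has Lipschitz constant $\lesssim h_\ell^{s-1}$ on any ball of radius $Cr$ around zero.

The copies in (2) are independent of each other and of the outer fold. Hence

$$EV_i^{(m+1)}-\delta=\Phi_i(\delta)-\delta+\sum_{\ell\le i}\big\{\Psi_\ell(EV^{(m)}_{i_\ell})-\Psi_\ell(\delta)\big\}.$$

We claim that, for $m\le m_0$ and $i\le L$,

$$\|EV_i^{(m)}-\delta\|\lesssim h_i^\gamma+\eta+\kappa^mr.\tag{A.10}$$

This holds for $m=0$ by (A.5). If it holds at depth $m$, then all the means lie in a ball of radius $Cr$. The claim at depth $m+1$ follows from the preceding identity, (A.9) and $\sum_\ell h_\ell^{s-1}\lesssim\kappa$.

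Since $\kappa^{m_0}\le h_*^{\gamma^2}=r^\gamma\le h^\gamma$, the bias of $\widehat\beta$ is $\lesssim h^\gamma+\eta$.

**Step 4: variance.** We show by induction that $\|V_i^{(m)}\|_*\lesssim\sigma_i$, which is trivial for $m=0$. The terms with $j=0$ in (2) telescope, so

$$V_i^{(m+1)}=-\Omega\widehat S_{h_i}(\widetilde\beta)+Q_i,$$

where $Q_i$ collects the terms with $j\ge1$.

By (A.2) and (A.5), the first term has mean $O(r)$. By (A.3), its $\|\cdot\|_*$ norm is then $\lesssim\sigma_i$. For the second term, Lemma 3, (A.6), (A.8) and the induction hypothesis give

$$\begin{aligned}\|Q_i\|_*&\lesssim\sum_{\ell\le i}\sum_{j=1}^{J-1}\big\{h_\ell^{s-j}+1(\ell=0,\ j\ge2)+\sigma_\ell h_\ell^{-j}\big\}\sigma_{i_\ell}^j\\&\lesssim\sum_{\ell\le i}h_\ell^{s-1}\sigma_i+h_*\sigma_i+\varrho^{1/3}\sum_{\ell\le i}\sigma_\ell\\&\lesssim(\kappa+h_*+\varrho^{1/3})\,\sigma_i.\end{aligned}\tag{A.11}$$

This closes the induction. In particular, $\mathrm{var}(u^{\rm T}\widehat\beta)\lesssim\sigma_L^2/p=1/(nh)$. Taking $\epsilon=\alpha/2$ and applying Chebyshev's inequality proves the first assertion.

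For the second assertion, note that $n^{-1/(2\gamma+1)}$ and $(p/n)^{\gamma/(3\gamma-s+1)}$ are both at most $h_*$. Take $h$ to be the smallest $h_\ell$ that is at least as large as both. If $p>cn$, the claimed bound is of constant order and the estimator zero suffices. ∎

### Proof of Theorem 2

The assumptions imply $p/n\to0$ and $h\to0$. Also $h\ge r\ge n^{-1/2}$, so $nh\to\infty$. Condition on the first three folds and assume (A.5). By (A.10) and (A.11),

$$u^{\rm T}(\widehat\beta-\beta)=-N^{-1}\sum_t(\xi_t-E\xi_t)+o_P\{(nh)^{-1/2}\}.$$

Since $D'(\beta^{\rm T}z,z)\ge C_0^{-1}$, one of the two densities $f_y$ has a derivative bounded away from zero in absolute value at $\beta^{\rm T}z$. That derivative is Hölder continuous and the density is nonnegative. Hence $f_1+f_{-1}\ge c$ on an interval of fixed length around $\beta^{\rm T}z$.

We also have $\|\Omega u\|\asymp1$ and $\|\delta\|\to0$. Together with (C1) and (A.3), these facts give

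$$E\xi_t^2\asymp h^{-1},\qquad E\xi_t^4\lesssim h^{-3},\qquad|E\xi_t|\lesssim1.$$

Thus $E\xi_t^4/\{N(E\xi_t^2)^2\}\lesssim1/(Nh)\to0$. This verifies Lyapunov's condition, and it shows that $N^{-1}\sum_t\xi_t^2/E\xi_t^2\to1$ in probability. All bounds are uniform on the event (A.5), whose probability is at least $1-\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

### Proof of Theorem 3

We first describe a family of laws that is also used for Theorem 4. Let $Z=(1,A,G^{\rm T})^{\rm T}$ as in Section 3, with $G\sim N(0,I_q)$ and $q=p-2$.

Let $\phi$ be the standard normal density. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported on $[-1,1]$. With $d_0=1/100$, put

$$D_0(x)=d_0x\big[\chi(x/2)+\{1-\chi(x/2)\}e^{-x^2}\big],$$

$$f_y^\Delta(x)=\frac{\phi(x)}2+\frac y4\{D_0(x)+d_0\Delta(x)\}.$$

**Lemma 4.** *Let $\Delta$ be supported on $[-1/2,1/2]$, with $\|\Delta\|_{(s)}\le1/2$ and $\tau+\Delta(\tau)=0$. Suppose $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is odd about $\tau$ and $\|\Delta_2\|_{(\gamma)}\le1$. Then $f_y^\Delta\ge\phi/4$ defines a joint density. With $w\equiv2$ and $C_0$ large enough, it satisfies (C2)–(C4) with threshold $\tau$. For any real $\tau$, so does $f_y^0(\cdot-\tau)$, where $f_y^0$ corresponds to $\Delta=0$.*

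*Proof.* Here $D=D_0+d_0\Delta$, $|D|\le\phi$ and $f^\Delta_1+f^\Delta_{-1}=\phi$. On $[-1,1]$ we have $D=d_0(x+\Delta)$, which has slope at least $d_0/2$ and vanishes at $\tau\in[-1/2,1/2]$. For $|x|\ge1$ we have $xD(x)\ge d_0x^2e^{-x^2}$ and $|x|/2\le|x-\tau|\le2|x|$. This proves (C3).

Conditions (C2) and (C4) hold because $D_0$ and $\phi$ have bounded derivatives and $\Delta_1$ does not contribute to $D^{\rm ev}$. The shifted law is treated in the same way. ∎

In each construction below, $D$ changes sign under $(x,A,G)\mapsto(-x,-A,-G)$. Thus $E\int D\,dx=0$, which gives $\pi=1/2$ and $w\equiv2$.

We use the standard testing bound. Suppose the coefficient of $A$ is constant under each of two priors on $\mathcal P$, and the two values differ by $2t$. If the resulting mixtures are at total variation distance less than $1-2\alpha$, then $\mathcal R_\alpha\ge t$.

Throughout, $c_1\le1/4$ is a sufficiently small constant depending only on $(s,\gamma)$.

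**Part (a).** Take $h=n^{-1/(2\gamma+1)}/2$ and $\Delta(x)=-tA\chi(x/h)$, with $t=\pm ch^\gamma$. Lemma 4 applies with $\tau=tA$. The chi-squared divergence per observation between the two laws is $\lesssim t^2h\lesssim c^2/n$. Choosing $c$ small proves (a).

**Part (b).** The idea is to compensate for a shift of the threshold by correlating the nuisance coefficients with a change of slope. The change of slope is odd about the threshold, so (C4) does not restrict it.

*Step 1: the construction.* Let $0<\varepsilon\le c_1$ be a constant to be chosen later, and put

$$t_0=2Mn^{-\gamma/(2\gamma+1)},\quad h=(t_0/\varepsilon)^{1/\gamma},\quad R_a=h^{s-1},\quad R_v=2t_0/R_a,\quad h_0=R_v^{1/\gamma}.$$

For fixed $M$ and $\varepsilon$, all of these are of the order of negative powers of $n$, and $h\le h_0$ for large $n$. Define the widths

$$H(v)=(h_0^{2\gamma}+v^2/c_1^2)^{1/(2\gamma)},\qquad W(a)=(h^{2(s-1)}+a^2/c_1^2)^{1/\{2(s-1)\}}.$$

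They satisfy $|v|\le c_1H^\gamma$ and $|a|\le c_1W^{s-1}$, as well as $|vH'/H|\le1/\gamma$ and $|aW'/W|\le1/(s-1)$. Put

$$\Gamma(\zeta,a)=a\zeta\,\chi\{\zeta/W(a)\},\qquad\Lambda(\zeta,a)=\partial_a\partial_\zeta\Gamma(\zeta,a).$$

Both functions vanish for $|\zeta|\geq W$. The function $\Gamma$ is odd in $\zeta$. The function $\Lambda$ is even in $\zeta$ and equals one for $|\zeta|\le W/2$. Direct differentiation gives

$$\begin{gathered}|\partial_\zeta^j\Gamma|\lesssim|a|W^{1-j},\qquad|\partial_\zeta^j\Lambda|\lesssim W^{-j},\\|\partial_a\Gamma|\lesssim W,\qquad|\partial_a\Lambda|\lesssim W^{1-s},\qquad|\partial_a\partial_\zeta\Lambda|\lesssim W^{-s}.\end{gathered}\tag{A.12}$$

The constants in the first line do not depend on $c_1$.

Choose $c_2>0$ so that $H,W\le1/8$ whenever $|v|,|a|\le2c_2$ and $n$ is large. For such $v$ and $a$, and for $|t|\le t_0$, define

$$\Delta(x;v,a,t)=-v\chi\{x/H(v)\}+\Gamma(x-v-t,a)-t\Lambda(x-v,a).\tag{A.13}$$

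The first and third terms have $\|\cdot\|_{(\gamma)}$ norm $\lesssim c_1$. The second has $\|\cdot\|_{(s)}$ norm $\lesssim c_1$ and is odd about $v+t$. Also $\Delta(v+t)=-(v+t)$. Hence Lemma 4 applies with $\tau=v+t$.

Given $\theta,\vartheta\in\mathbb R^q$ and $t\in[0,t_0]$, set $v=\theta^{\rm T}G$ and $a=A\vartheta^{\rm T}G$. If $|v|,|a|\le c_2$, use the conditional density generated by $\Delta(x;v,a,At)$. Otherwise use $f_y^0(x-v-At)$. When $\|\theta\|\le1$, this law belongs to $\mathcal P$, with $\beta=(0,t,\theta^{\rm T})^{\rm T}$.

For each $t$, let the pairs $(\theta_j,\vartheta_j)$ be independent, centred and bivariate normal, with

$$\mathrm{var}(\theta_j)=R_v^2/q,\qquad\mathrm{var}(\vartheta_j)=R_a^2/q,\qquad\mathrm{cov}(\theta_j,\vartheta_j)=-t/q.$$

This is a valid covariance because $t\le R_vR_a/2$. All moments of $v/R_v$ and $a/R_a$ are bounded uniformly in $q$. Therefore all moments of $H/h_0$ and $W/h$ are bounded, and

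$$\mathrm{pr}(|v|>c_2\text{ or }|a|>c_2)=o(n^{-2}).\tag{A.14}$$

Moreover $\mathrm{pr}(\|\theta\|>1)\to0$, so conditioning the prior on $\|\theta\|\le1$ costs $o(1)$ in total variation.

By (A.14), at a further cost of $o(1)$, we may work with a smooth version of the model. It uses $\Delta\{x;T(v),T(a),At\}$ for all $v$ and $a$. Here $T$ is a fixed smooth function with bounded derivatives, equal to the identity on $[-c_2,c_2]$, with $|T(v)|\le\min(|v|,2c_2)$. Let $F$ be the conditional density in this version, viewed as a function of the three arguments $(v,a,t)$ in (A.13).

*Step 2: differentiating the mixture.* For a Gaussian vector, the derivative of $Eg$ with respect to $\mathrm{cov}(\theta_j,\vartheta_j)$ is $E\,\partial_{\theta_j}\partial_{\vartheta_j}g$ (Plackett, 1954). Apply this to the likelihood $\prod_iF_i$. The derivative in $t$ of the mixture density is the prior mean of $\Xi\prod_iF_i$, where

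$$\Xi=\sum_iA_i\rho_i-\frac1q\sum_{i\ne k}A_k\,G_i^{\rm T}G_k\,\frac{\partial_vF_i}{F_i}\,\frac{\partial_aF_k}{F_k},\qquad\rho_i=\frac{\partial_tF_i-q^{-1}\|G_i\|^2\partial_a\partial_vF_i}{F_i}.$$

The total variation distance between the mixtures at $0$ and $t_0$ is therefore at most $t_0\sup_t(E\Xi^2)^{1/2}$. Given $\theta$, $\vartheta$ and the profiles, the ratios in $\Xi$ are centred, and they are independent across patients.

*Step 3: cancellation.* Write $\zeta=x-v$. Differentiating (A.13) gives

$$\partial_t\Delta-\partial_a\partial_v\Delta=-\partial_\zeta\Gamma(\zeta-t,a)+\Lambda(\zeta-t,a)-\Lambda(\zeta,a)-t\,\partial_a\partial_\zeta\Lambda(\zeta,a).$$

We have $|t|\le\varepsilon h^\gamma\le\varepsilon h^s$. By (A.12), the right side is $\lesssim|a|+\varepsilon$. Each of $\partial_t\Delta$ and $\partial_a\partial_v\Delta$ is bounded and supported on $|\zeta|\le2W$.

Outside the event in (A.14), these bounds apply directly to $F$. On that event, $|\rho_i|\lesssim1+\|G_i\|^2/q$. Since $E(\|G\|^2/q-1)^4\lesssim q^{-2}$, the Cauchy–Schwarz inequality yields

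$$E\rho_i^2\lesssim h(R_a^2+\varepsilon^2+q^{-1})+o(n^{-1}).$$

Next, $\partial_v\Delta$ is bounded and supported on a set of length $\lesssim H+W$. The derivative $\partial_a\Delta$ is $\lesssim W$ and supported on a set of length $\lesssim W$. The conditional second moments of $\partial_vF/F$ and $\partial_aF/F$ are thus $\lesssim H+W$ and $\lesssim W^3$, respectively.

Terms of the double sum in $\Xi$ are uncorrelated unless they involve the same pair of patients. Also $E(G_1^{\rm T}G_2)^4\lesssim q^2$. Another application of the Cauchy–Schwarz inequality gives

$$t_0^2E\Xi^2\lesssim nt_0^2h\big(R_a^2+\varepsilon^2+q^{-1}+nh^2h_0/q\big)+o(1),$$

with a constant that does not depend on $M$ or $\varepsilon$.

*Step 4: choosing the constants.* By the definitions in Step 1,

$$nt_0^2h=(2M)^{2+1/\gamma}\varepsilon^{-1/\gamma},\qquad nh^2h_0=C(M,\varepsilon)\,n^\nu.$$

The first identity shows that the term containing $\varepsilon^2$ is proportional to $\varepsilon^{2-1/\gamma}$, so we can make it small by choosing $\varepsilon$. We then choose $C_M$ so that the term containing $n^\nu/q$ is small. The other terms vanish as $n\to\infty$, because $\nu>0$. The total variation distance is then less than $1-2\alpha$, and $\mathcal R_\alpha\ge t_0/2$. ∎

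### Proof of Theorem 4

The upper bound is Theorem 1, and the first term of the lower bound is Theorem 3(a). That term dominates when $q<8\log n$, so assume $q\ge8\log n$. Put

$$h=\tfrac12(p/n)^{1/(2s+1)},\qquad R=\frac{c_1h^s}{4\sqrt{\log n}},\qquad\lambda=\frac{e^{-3}R}{4\sqrt{\log n}},\qquad t=c_1\lambda^s.$$

**Step 1: the construction.** Let $\theta$ be uniform on the ball of radius $R$ in $\mathbb R^q$, and put $v=\theta^{\rm T}G$. For $\omega=\pm1$ and $|v|\le c_1h^s$, use

$$\Delta_\omega(x)=-\chi(x/h)\Big[v+\omega At\,\frac{\cos\{(x-v)/\lambda\}}{\cos(t/\lambda)}\Big].$$

Then $\|\Delta_\omega\|_{(s)}\lesssim c_1$, and Lemma 4 applies with $\tau=v+\omega At$. For $|v|>c_1h^s$, use $f_y^0(\cdot-\tau)$. The resulting law belongs to $\mathcal P$, with $\beta=(0,\omega t,\theta^{\rm T})^{\rm T}$.

For every $\theta$ we have $\mathrm{pr}(|v|>c_1h^s)\le2n^{-8}$. At a cost of $O(n^{-7})$ in total variation, we may therefore use the unshifted density $f_y^0$ on this event.

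Let $\mathsf H_i$ be the mixture in which the first $i$ patients have $\omega=1$ and the others have $\omega=-1$. We compare $\mathsf H_i$ with $\mathsf H_{i-1}$. Let $O$ denote the data of all patients other than the $i$th. The joint law of $(\theta,O)$ is the same under both mixtures. Let $\Pi(\cdot\mid O)$ be the common posterior, and let $\theta'$ be a conditionally independent draw from it.

**Step 2: the posterior is spread out.** Let $P_0$ be the law of $O$ when $\Delta=0$. The chi-squared divergence of one observation from this reference law is $\lesssim c_1^2h^{2s+1}$. For small $c_1$, the likelihood ratio $\mathsf L_\theta$ of $O$ therefore satisfies

$$E_0\mathsf L_\theta^2\le\exp(Cc_1^2p)\le e^q.$$

Every ball of radius $e^{-3}R$ has prior mass at most $e^{-3q}$. Let $\mathsf B(\theta)$ be the ball of this radius around $\theta$. Apply the Cauchy–Schwarz inequality under the product of the prior and $P_0$, where $\theta$ and $O$ are independent. We obtain

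$$\mathrm{pr}(\|\theta-\theta'\|\le e^{-3}R)=E_0\big[\mathsf L_\theta\,\Pi\{\mathsf B(\theta)\mid O\}\big]\le e^{q/2}e^{-3q/2}=e^{-q}.\tag{A.15}$$

**Step 3: the oscillation averages out.** Given $\theta$, the two densities of the $i$th observation differ by a bounded multiple of

$$\chi(x/h)\cos\{(x-v)/\lambda\}\,1(|v|\le c_1h^s),$$

and the multiplier does not depend on $\theta$. The covariate $G$ of this patient is independent of $(\theta,O)$. Hence

$$\mathrm{TV}(\mathsf H_i,\mathsf H_{i-1})\lesssim E\Big|\int\exp(\mathrm i\,\theta^{\rm T}G/\lambda)\,\Pi(d\theta\mid O)\Big|+n^{-8}.$$

Integrating over $G$ and using (A.15),

$$E\Big|\int\exp(\mathrm i\,\theta^{\rm T}G/\lambda)\,\Pi(d\theta\mid O)\Big|^2=E\exp\Big(-\frac{\|\theta-\theta'\|^2}{2\lambda^2}\Big)\le e^{-q}+n^{-8}\le2n^{-8}.$$

Summing over $i$ gives $\mathrm{TV}(\mathsf H_n,\mathsf H_0)\lesssim n^{-3}$. For large $n$ it follows that

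$$\mathcal R_\alpha(n,p)\ge t\asymp(p/n)^{s^2/(2s+1)}(\log n)^{-s}.\qquad∎$$
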